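# Asymptotic Equivalence for Variance Components in Generalized Functional Mixed Models with Weak Relatedness, with Applications to Genetic Heritability

Claude

*Autonomous unpublished manuscript*

## Abstract

The heritability of a longitudinal trait is a functional of its genetic covariance function. Often the trait is seen at a few irregular visits, and only through a diagnosis, a count or a censored measurement. The likelihood is then an intractable integral coupling all subjects. We determine the information in such a study when the latent curves are Gaussian, the subjects are distantly related, each visit is informative, and the law of a single subject's record is known. The outcome type and visit schedule are otherwise arbitrary. Our main result is a nonasymptotic bound on the Le Cam distance between the study and a Gaussian white noise experiment for the genetic covariance function. With $N$ subjects, $K$ independent markers and a bounded number of noisy visits, the distance vanishes over the whole parameter space if $N\le K^{1-a}$ for some $a>0$ and the phenotypic covariance is infinitely differentiable. Quadratic forms in single-subject scores are then asymptotically sufficient. For a bounded number of visits and $N=o(K)$, with no smoothness beyond continuity, one such form gives an asymptotically minimax estimator of heritability. Its constant is exact, among all estimators, for a criterion based on one-sided error probabilities. For staggered visits we find the minimax rate for every phenotypic spectrum. One binary observation per subject already attains it.

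## 1 Introduction

Heritability measures how much of the variation in a trait is genetic. It is routinely estimated from nominally unrelated subjects, using the small fluctuations in relatedness revealed by a dense panel of markers [22]. Reimherr and Nicolae [16] extended this approach to traits that develop over time. After removing fixed effects, their model is
$$Y_n(t)=\sum_{k=1}^K G_{nk}\alpha_k(t)+\varepsilon_n(t),\qquad n=1,\dots,N, \tag{1}$$
with genotypes $G_{nk}$ and random effect curves $\alpha_k$ having covariance function $C$. They estimated $C$ by a functional version of Rao's MINQUE [15].

Their method needs whole curves, and its optimality is discussed only among unbiased quadratic forms. They named the lack of an infinite dimensional likelihood as an obstacle, and left two problems open: sparse or unbalanced visits, and outcomes that are not continuous. Both problems raise the same question. How much does a longitudinal study reveal about $C$, and which statistic extracts it?

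We answer this for distantly related subjects. For independent markers this means $N=o(K)$, the regime that motivated [16]. Each subject's latent values may pass through any known observation mechanism that retains some information about each visit. The phenotypic covariance, which involves no genetic data, is treated as known.

Let $\nu$ be the sum of squared relatedness coefficients over pairs of subjects, so that $\nu\approx N^2/K$. Suppose for the moment that subjects share one observation mechanism and one distribution of visit times. Let $J$ be the Fisher information operator of one record for a shift in its *mean* curve. Theorem 1 compares the study, in Le Cam's sense, with the observation of
$$(J^{1/2}CJ^{1/2})(t,u)\,dt\,du+\sqrt{2/\nu}\;d\mathbb W(t,u), \tag{2}$$
where $\mathbb W$ is a Brownian sheet. The two experiments are asymptotically equivalent on every fixed finite dimensional family. They are equivalent on the entire parameter space under a smoothness condition (Corollary 1). Thus the outcome type and the schedule matter only through $J$, and (2) supplies a likelihood for $C$.

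For heritability and other linear functionals, smoothness is unnecessary. Theorem 2 gives the exact asymptotic minimax accuracy and an estimator attaining it. With a bounded number of staggered, noisy visits and phenotypic eigenvalues of order $i^{-2\beta-1}$, the rate for heritability is $\nu^{-2\beta/(4\beta+1)}$.

For scalar traits, regressing products of phenotypes on relatedness goes back to Haseman and Elston [10]. Its connection with MINQUE is developed in [23], and the variance $2/\nu$ for Gaussian traits appears in [19]. For binary traits, Golan, Lander and Rosset [7] introduced PCGC regression, and Bonnet [2] proved its consistency. Weissbrod et al. [20] developed approximate likelihood methods and compared them with PCGC by simulation. These three papers allow case-control sampling, which we do not, but they give no efficiency theorem. Quadratic forms in score residuals are also classical for testing that a variance component is zero [12]. Our results show that they capture the information throughout the parameter space.

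Minimax theory for sparsely observed curves, from [5] to [21], concerns independent subjects. Asymptotic equivalence is known for regression and generalized linear models with independent observations [3, 9], and for stationary Gaussian series [8]. The closest result is that of Butucea, Meister and Rohde [4], who treat a directly observed Gaussian vector whose covariance lies near a linear space of moderate dimension. Their argument uses the explicit Gaussian likelihood. Here the Gaussian vector is hidden behind an arbitrary channel. That a channel may act only through its Fisher information is familiar from low rank matrix estimation [11], where the channel acts separately on each matrix entry.

Our proof splits the latent vector into an independent part and a small correlated part, a decomposition used for spin systems in [1]. Revealing the small part makes the subjects independent and hardly changes the score. This identifies the score at every parameter value, in every moment. High moments then give an approximate factorization of the likelihood.

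Section 2 defines the model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the appendices.

## 2 Generalized Functional Mixed Effects Model

**Definition 1.** *In (1), let the $\alpha_k$ and $\varepsilon_n$ be independent centered Gaussian processes on $[0,1]$, with continuous covariance functions $C$ and $C_\varepsilon$. Let $\mathbf G=(G_{nk})$ be a known matrix with rows of unit length.*

*Subject $n$ has a schedule $T_n=(T_{n1},\dots,T_{nM_n})$, where $1\le M_n\le M$. The schedules have known laws and are independent of each other and of the processes. The latent vector of subject $n$ is*
$$\mathbf Y_n=\big(Y_n(T_{ni})+\sigma e_{ni}\big)_{i\le M_n},$$
*where $\sigma\ge0$ and the $e_{ni}$ are standard normal, independent of each other and of everything above. Given all latent vectors and schedules, the records $O_n$ are drawn independently from Markov kernels $Q_n(\cdot\mid\mathbf Y_n,T_n)$ into standard Borel spaces. We observe $(T_n,O_n)_{n\le N}$.*

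Schedules may be deterministic and may differ between subjects. The kernels absorb fixed effects. They can describe thresholding, counts, censoring, or visits missed for reasons that depend on the trait.

The relatedness matrix $\mathbf R=\mathbf G\mathbf G^T-\mathbf I$ has zero diagonal. Define
$$\nu=\sum_{n\ne l}R_{nl}^2,\qquad \rho=\|\mathbf R\|_{op}+\Big(\sum_{n\neq l}R_{nl}^4\Big)^{1/2}.$$
*Weak relatedness* means $\rho\to0$. For example, take independent, population-standardized, uniformly sub-Gaussian genotypes and normalize the rows. If $N\to\infty$ and $N=o(K)$, then $\rho=O_P(\sqrt{N/K})$ and $\nu=(1+o_P(1))N^2/K$, by [18, Theorem 4.6.1] and a moment calculation. The theorems treat $\mathbf R$ as fixed and do not assume independent markers.

### Genetic Heritability

The law of a single pair $(T_n,O_n)$ depends on $C$ and $C_\varepsilon$ only through the phenotypic covariance $P=C+C_\varepsilon$. We regard $P\neq0$, $\sigma$ and the $Q_n$ as known, just as the prevalence is regarded as known for a scalar binary trait. Proposition 1 allows estimated scores. The parameter space is
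$$\mathcal C=\{C:\ C\text{ and }P-C\text{ are covariance functions}\}.$$
It is convex, and it is compact in the supremum norm because its members are equicontinuous. The heritability of [16] is
$$H(C)=\int C(t,t)\,dt\Big/\int P(t,t)\,dt,$$
which is linear in $C$. We write $\mathbb P_C$ for the law of the data.

## 3 Score MINQUE

For a symmetric kernel $\Delta$, let $\Delta_{nl}$ be the matrix with entries $\Delta(T_{ni},T_{li'})$. Put $\boldsymbol\Sigma_n=P_{nn}+\sigma^2\mathbf I$. Let $L$ be a linear functional, continuous in the supremum norm, and let $\Theta\subset\mathcal C$ be closed and convex. The main case is $L=H$ and $\Theta=\mathcal C$. Fix $z>0$.

1. **Score.** For each subject separately, compute
$$S_n=\boldsymbol\Sigma_n^{-1}\,\mathrm E[\mathbf Y_n\mid O_n,T_n],\qquad \mathbf V_n=\mathrm{Cov}(S_n\mid T_n).$$
These are the score and information of the record for a shift in the mean of $\mathbf Y_n$. Neither depends on $C$.

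2. **Pair.** Define
$$Z(\Delta)=\sum_{n<l}R_{nl}\,S_n^T\Delta_{nl}S_l,\qquad
\langle\Delta,\Delta'\rangle=\sum_{n<l}R_{nl}^2\,\mathrm E\,\mathrm{tr}(\mathbf V_n\Delta_{nl}\mathbf V_l\Delta'_{ln}).$$
Write $\|\Delta\|$ for the associated seminorm.

3. **Weight.** Let
$$\omega(x)=\max\{L(C_1)-L(C_0):\ C_0,C_1\in\Theta,\ \|C_1-C_0\|\le x\}.$$
This function is concave and nondecreasing. Take a pair attaining $\omega(2z)$ and a supergradient $w\ge0$ of $\omega$ at $2z$. With $e=(C_1-C_0)/(2z)$ and $\bar C=(C_0+C_1)/2$, set
$$\hat L=L(\bar C)+w\{Z(e)-\langle e,\bar C\rangle\},\qquad r=\omega(2z)/2. \tag{3}$$

Step 3 is Donoho's construction for Gaussian shift experiments [6]. It is a convex program that does not involve the records. No curve is reconstructed, and each score needs an integral in at most $M$ dimensions.

The *white noise experiment* consists of a Gaussian process $Z^*(\Delta)$ with mean $\langle\Delta,C\rangle$ and covariance $\langle\Delta,\Delta'\rangle$. Suppose the pairs $(T_n,O_n)$ share one law, $\sigma>0$, and visit times have bounded densities. Then
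$$(f,Jg)_{L^2}=\mathrm E\,[f(T_1)^T\mathbf V_1\,g(T_1)]$$
defines a bounded operator, and
$$\|\Delta\|^2=\frac\nu2\,\|J^{1/2}\Delta J^{1/2}\|_{HS}^2. \tag{4}$$
In this case the white noise experiment is (2).

## 4 Asymptotic Theory

**Assumption 1.** *The model of Definition 1 holds. For some $\kappa\in(0,1]$ and every $n$, almost surely $\boldsymbol\Sigma_n$ is invertible and $\mathbf V_n\succeq\kappa\boldsymbol\Sigma_n^{-1}$.*

Thus a record retains a fraction $\kappa$ of the information in its latent vector. If $O_n=\mathbf Y_n$, then $\kappa=1$.

More generally, let $\sigma>0$ and condition on $T_n$. Suppose visit $i$ supplies a statistic $g_i$ of variance at most $v$, whose mean given $\mathbf Y_n$ depends only on coordinate $i$ and has regression slope one on it. Then $\mathrm{Cov}(g,S_n)=\mathbf I$, and the Cauchy–Schwarz inequality gives Assumption 1 with $\kappa=\sigma^2/(Mv)$. This covers probit, logistic, ordinal, Poisson and censored outcomes with bounded offsets and thresholds.

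Let $\mathfrak d(\Theta)$ be the Le Cam distance between the study and the white noise experiment, both restricted to $\Theta$. It is at most $x$ if Markov kernels not depending on $C$ carry each experiment to within $x$ of the other in total variation, uniformly on $\Theta$. Minimax and Bayes risks then differ by at most $x$ for every loss with values in $[0,1]$.

**Theorem 1.** *There are absolute constants $A$ and $c$ with the following property. Let Assumption 1 hold, and let $D\ge2$ be an integer such that*
$$M\le D,\qquad \kappa^{-1}\le D,\qquad \rho\le D^{-A}.$$
*Suppose that $\Theta\subset\mathcal C$ lies within $\|\cdot\|$-distance $D^{-3}$ of a linear space of dimension at most $D$. Then*
$$\mathfrak d(\Theta)\le c/D.$$
*The kernel from the study to white noise uses the data only through at most $D$ of the statistics $Z(\Delta)$.*

The bound does not depend on $N$ or $\nu$ except through the stated conditions. The set $\Theta$ need not be convex and may meet the boundary of $\mathcal C$. No smoothness or log-concavity of the $Q_n$ is required.

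**Corollary 1.** *Consider studies satisfying Assumption 1 with $P,\sigma,M,\kappa$ fixed and $\rho\to0$.*

a) *If $\Theta$ lies in a linear space of bounded dimension, then $\mathfrak d(\Theta)\to0$.*

b) *Suppose $\sigma>0$ and $\nu\le\rho^{-m}$ for a fixed $m>0$. If $P$ has $2\beta$ continuous derivatives for an integer $\beta>Am+6$, then $\mathfrak d(\mathcal C)\to0$.*

For independent markers, part (b) covers every infinitely differentiable $P$ whenever $N\le K^{1-a}$ for some $a>0$.

We next treat linear functionals without smoothness. For an estimator $\tilde L$, define
$$\mathrm{err}(\tilde L,x)=\sup_{C\in\Theta}\max\big\{\mathbb P_C(\tilde L>L(C)+x),\ \mathbb P_C(\tilde L<L(C)-x)\big\}.$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Consider studies satisfying Assumption 1 with $\rho(M/\kappa)^A\to0$. Let $\Theta$ and $L$ be as in Section 3, possibly changing with the study. Fix $z>0$ and define $\hat L$ and $r$ by (3).*

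a) ***Attainment:*** $\ \limsup\mathrm{err}(\hat L,r)\le\Phi(-z)$.

b) ***Optimality:*** *If $r>0$, then for every fixed $x\in(0,1)$ and all estimators $\tilde L$,*
$$\liminf\mathrm{err}(\tilde L,xr)\ge\Phi(-xz)>\Phi(-z).$$

So $r$ is the asymptotic minimax radius, including its constant. The interval $\hat L\pm r$ has uniform asymptotic coverage at least $1-2\Phi(-z)$. When $\Theta=\mathcal C$, no smoothness class has to be chosen for $C$, because the constraint $0\preceq C\preceq P$ controls the bias.

**Corollary 2.** *In Theorem 2 take $L=H$ and $\Theta=\mathcal C$, and fix $P,M,\kappa$ and $\sigma>0$. Suppose every visit time has a density between two fixed positive constants. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $P$, then*
$$r\asymp\min_{k\ge0}\Big\{\sqrt{k/\nu}+\sum_{i>k}\lambda_i\Big\}.$$
*In particular, $r\to0$ if and only if $\nu\to\infty$. In that case $r\asymp\nu^{-1/2}$ if and only if $P$ has finite rank, while $\lambda_i\asymp i^{-2\beta-1}$ with $\beta>0$ gives $r\asymp\nu^{-2\beta/(4\beta+1)}$.*

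Staggering the visits matters. Suppose all subjects share $M$ fixed times and $P$ has rank greater than $M$. The conditional covariance of $Y_n$ given its values at those times belongs to $\mathcal C$ and has positive heritability. It produces the same data distribution as $C=0$.

The lower bound in Theorem 2 remains valid when the single-subject law is unknown. The upper bound tolerates estimated scores.

**Proposition 1.** *In Theorem 2 fix $P,M,\kappa$ and $\sigma>0$, and regard $\Theta$ and $L$ as given. Replace $S_n$ and $\mathbf V_n$ by functions $\hat S_n(O_n,T_n)$ and symmetric $\hat{\mathbf V}_n(T_n)$ chosen independently of the study. Suppose that, almost surely and for all $n$ and $p\ge1$,*
$$\mathrm E[|\hat S_n-S_n|^p\mid T_n]^{1/p}\le\delta\sqrt p,\qquad\|\hat{\mathbf V}_n-\mathbf V_n\|_{op}\le\delta.$$
*If $\delta\to0$ and $N\rho\delta^2\to0$, then part (a) holds for the resulting estimator with radius $(1+o(1))r$.*

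In particular, $\delta=O(N^{-1/2})$ suffices as $N\to\infty$. We close the section with two examples.

EXAMPLE 1 (one diagnosis per subject). Let $M=1$, let the latent variance be one, and let $O_n=1\{\mathbf Y_n>\tau(T_n)\}$ for a bounded threshold $\tau$. With prevalence $\pi=1-\Phi(\tau)$ and normal density $\phi$,
$$S_n=\frac{\phi(\tau)(O_n-\pi)}{\pi(1-\pi)},\qquad \mathbf V_n=j:=\frac{\phi(\tau)^2}{\pi(1-\pi)},$$
where all functions are evaluated at $T_n$. The operator $J$ is multiplication by $j$ times the age density. Under the conditions of Corollary 2, this cross-sectional binary study has the same rate as one with any bounded number of continuous measurements.

For a trait that does not vary with time, take $P\equiv1$, $\sigma=0$ and constant $\tau$, so that $C\equiv H$. By Corollary 1(a), the study is asymptotically equivalent to one draw from $\mathcal N(H,2/(\nu j^2))$. The statistic $Z(1)/\|1\|^2$ is the untruncated PCGC estimator for a population sample. It is therefore asymptotically sufficient and efficient when $\rho\to0$ and $\nu\to\infty$.

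EXAMPLE 2 (the number of visits). Let $O_n=\mathbf Y_n$ and $\sigma>0$, with $M$ independent uniform visits per subject. Suppose $\lambda_i\asymp i^{-2\beta-1}$, $\nu\ge1$ and $\rho M^A\to0$. Then
$$r\asymp\nu^{-1/2}+(\nu M^2)^{-2\beta/(4\beta+1)}.$$
Within this range, visits beyond $M\asymp\nu^{1/(8\beta)}$ do not improve the rate for heritability.

## 5 Conclusions

Under weak relatedness, sparse visits and non-Gaussian outcomes have a common treatment. One replaces each record by its score for the mean and forms quadratic statistics weighted by relatedness. For linear functionals this attains the exact minimax radius. For sufficiently smooth phenotypes it loses nothing asymptotically in any decision problem with bounded loss, including inference on the eigenfunctions of $C$. By (4), retaining a fraction $j$ of the information about the mean retains a fraction $j^2$ of the information about $C$.

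The results have several limits. Weak relatedness cannot simply be dropped. For identical twin pairs and a scalar Gaussian trait of unit variance, the information is $(\nu/2)(1+H^2)/(1-H^2)^2$ rather than $\nu/2$. We do not cover $N\asymp K$ or case-control sampling. The equivalence assumes a known single-subject law, and Proposition 1 relaxes this only for the estimator. Finally, the exponent $A$ produced by the proof is large, and the smoothness condition in Corollary 1 is not claimed to be sharp.

## Appendix A: Proof of Theorem 1

Throughout, $D\ge2$, $M\le D$ and $2\le q\le D$. We write $x\lesssim y$ if $x\le D^{c}y$ for an absolute constant $c$. Each lemma may therefore be applied with $D$ replaced by a fixed power of $D$. None of these constants depends on $A$, which is chosen last.

The symbol $\|\cdot\|_q$ denotes the $L^q$ norm of the Euclidean length, and $\|\cdot\|_F$ the Frobenius norm. A block matrix $B$ is *hollow* if it is symmetric with zero diagonal blocks. Its $n$th block row is $B_n$.

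We use two known inequalities. For martingale differences $d_i$, by [17],
$$\Big\|\sum d_i\Big\|_q^2\le(q-1)\sum\|d_i\|_q^2. \tag{5}$$
For a centered Gaussian vector $W$ with $\mathrm{Cov}(W)\preceq2\eta I$ and a smooth $g$, by [14],
$$\|g(W)-\mathrm Eg(W)\|_q\le3\sqrt{\eta q}\,\|\nabla g(W)\|_q. \tag{6}$$

Lemmas 1–4 share the following setting. The vector $\xi=(\xi_1,\dots,\xi_N)$ has blocks of dimension at most $M$ and law $\mathcal N(0,I+F)$, where $F$ is hollow and $\|F\|_{op}\le\eta\le1/4$. Given $\xi$, the $O_n$ are independent, and the law of $O_n$ depends only on $\xi_n$.

Call $f=(f_n)$ *regular* if each $f_n=f_n(O_n)$ has the dimension of $\xi_n$, has mean zero, and satisfies $\|f_n\|_p\le D\sqrt p$ for all $p\ge1$. By Jensen's inequality, the blocks $s_n=\mathrm E[\xi_n\mid O_n]$ form a regular $s$.

Realize $\xi$ as
$$\xi=W+\sqrt{1-\eta}\,\zeta,\qquad W\sim\mathcal N(0,\eta I+F),\quad\zeta\sim\mathcal N(0,I),$$
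with $W$ and $\zeta$ independent. Then $\mathrm{Cov}(W)\preceq2\eta I$ and $W_n\sim\mathcal N(0,\eta I)$. Given $W$, the pairs $(\xi_n,O_n)$ are independent, and the law of the $n$th depends only on $W_n$. Put
$$\bar f=\mathrm E[f\mid W],\qquad\tilde f=f-\bar f,\qquad u_n=\mathrm E[\xi_n\mid O,W]=\mathrm E[\xi_n\mid O_n,W_n].$$
Note that $\bar u=W$.

**Lemma 1.** *For regular $f$,*
$$\|\nabla\bar f_n\|_q\lesssim1,\qquad\|\mathrm{Cov}(f_n\mid W)-\mathrm{Cov}(f_n)\|_q\lesssim\sqrt\eta,\qquad\|u_n-s_n\|_q\lesssim\sqrt\eta.$$

*Proof.* For $g=g(O_n)$ with all moments finite, differentiating the Gaussian convolution gives
$$\nabla\,\mathrm E[g\mid W_n]=(1-\eta)^{-1/2}\,\mathrm E[g\zeta_n\mid W_n].$$
By Hölder's inequality its $L^q$ norm is $\lesssim\|g\|_{2q}$. This proves the first bound. By (6), it also gives $\|\mathrm E[g\mid W]-\mathrm Eg\|_q\lesssim\sqrt\eta\,\|g\|_{2q}$. Applying this to the entries of $f_n$ and $f_nf_n^T$ proves the second.

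For the third, write $W_n=\eta\xi_n+\sqrt{\eta(1-\eta)}\,\gamma$. Here $\gamma$ is standard normal and independent of $(\xi_n,O_n)$. Set $u(t)=\mathrm E[\xi_n\mid O_n,\,t\xi_n+\gamma]$, so that $u(0)=s_n$ and $u(\sqrt{\eta/(1-\eta)})=u_n$.

By Bayes' formula, $u(t)$ is the mean of the law of $\xi_n$ given $O_n$, reweighted by $\exp\{t\,x^T(t\xi_n+\gamma)-t^2|x|^2/2\}$. The former law integrates $e^{|x|^2/4}$ almost surely, so we may differentiate:
$$u'(t)=\mathrm{Cov}_x\big(x,\ x^T\gamma+2t\,x^T\xi_n-t|x|^2\big).$$
The covariance is over a draw $x$ from the reweighted law. Being a posterior draw, $x$ is marginally standard normal. Jensen's and Hölder's inequalities give $\|u'(t)\|_q\lesssim1$ for $t\le1$. Integrating in $t$ finishes the proof. □

Let $p_F$ be the density of $O$ relative to its law at $F=0$. It is the conditional expectation, under $F=0$, of the Gaussian likelihood ratio. Since $\mathrm E_0[e^{|\xi|^2/4}\mid O]<\infty$, it is almost surely positive and smooth in $F$ on $\|F\|_{op}<1/2$. Put $\ell_B=\partial_t\log p_{F+tB}|_{t=0}$.

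**Lemma 2.** *Let $B$ be hollow, $b$ a deterministic vector, and $f$ regular.*

a) *We have $\|b^Tf\|_q\lesssim|b|$, $\ \|\tilde f^TB\tilde f\|_q\lesssim\|B\|_F$, and*
$$\|f^TBf-\mathrm Ef^TBf-\tilde f^TB\tilde f\|_q\lesssim\sqrt\eta\,\|B\|_F. \tag{7}$$

b) *The score satisfies*
$$\big\|\ell_B-\tfrac12(s^TBs-\mathrm Es^TBs)\big\|_q\lesssim\sqrt\eta\,\|B\|_F.$$

*Proof.* a) Suppose that, given $W$, the pairs $(x_n,y_n)$ are independent and centered. Then
$$x^TBy=\sum_n\Big(x_n^T\sum_{l<n}B_{nl}y_l+y_n^T\sum_{l<n}B_{nl}x_l\Big)$$
is a sum of martingale differences, as is each inner sum. Apply (5) to the outer sum, then Hölder's inequality, then (5) to each coordinate of the inner sums. This gives
$$\|x^TBy\|_q\lesssim\|B\|_F\,\max_n\|x_n\|_{2q}\,\max_n\|y_n\|_{2q}, \tag{8}$$
and hence the bound on $\tilde f^TB\tilde f$.

By (6), Lemma 1 and Minkowski's inequality, $\|b^T\bar f\|_{2q}\lesssim\sqrt\eta\,|b|$. Together with (5) for $b^T\tilde f$, this bounds $b^Tf$. Applied to the rows of $B$, it gives
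$$\|(B\bar f)_n\|_{2q}\lesssim\sqrt\eta\,\|B_n\|_F. \tag{9}$$

Now expand $f^TBf=\tilde f^TB\tilde f+2\tilde f^TB\bar f+\bar f^TB\bar f$. The first two terms have mean zero. By (5) and (9), $\|\tilde f^TB\bar f\|_q\lesssim\sqrt\eta\,\|B\|_F$. The gradient of the last term in $W_n$ is $2(\nabla\bar f_n)^T(B\bar f)_n$. By (6) and (9), its centered $L^q$ norm is $\lesssim\eta\|B\|_F$. This proves (7).

The same proof gives (7) for $u$. Indeed, the $u_n$ are independent given $W$, they obey the same moment bounds, and $\nabla\bar u_n=I$.

b) By Fisher's identity,
$$\ell_B=\tfrac12\mathrm E[\xi^TB'\xi-\mathrm E\xi^TB'\xi\mid O],\qquad B'=(I+F)^{-1}B(I+F)^{-1}.$$
We have $\|B'-B\|_F\lesssim\eta\|B\|_F$. Diagonalizing the Gaussian quadratic form and using (5) shows that replacing $B'$ by $B$ costs $\lesssim\eta\|B\|_F$ in $L^q$.

Given $(O,W)$ the $\xi_n$ are independent, and $B$ is hollow. Hence $\mathrm E[\xi^TB\xi\mid O,W]=u^TBu$, and
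$$\mathrm E[\xi^TB\xi\mid O]-s^TBs=\mathrm E[u^TBu-s^TBs\mid O].$$
Conditional expectation contracts $L^q$, so it suffices to bound the centered version of $u^TBu-s^TBs$. By (7), up to an error $\lesssim\sqrt\eta\,\|B\|_F$, it equals $(\tilde u-\tilde s)^TB(\tilde u+\tilde s)$. Lemma 1 and (8) bound this term by the same order. □

**Lemma 3.** *Let $B$ be hollow and $f$ regular. Let $\Lambda$ be block diagonal with blocks $\mathrm E[f_n\xi_n^T]$. Then*
$$|\mathrm Ef^TBf-\mathrm{tr}(B\Lambda F\Lambda^T)|\lesssim\sum_{n\ne l}\|B_{nl}\|_F\,\|F_{nl}\|_{op}^2.$$

*Proof.* Rotate $\xi_n$ and $\xi_l$ so that $F_{nl}$ is diagonal. Expand centered functions $g(\xi_n)$ and $h(\xi_l)$ in Hermite polynomials. By Mehler's formula, the terms of degree at least two contribute at most $\|F_{nl}\|_{op}^2\|g\|_2\|h\|_2$ to $|\mathrm Egh|$. The terms of degree one contribute $\mathrm E[g\xi_n]^TF_{nl}\,\mathrm E[h\xi_l]$. Apply this to the coordinates of $\mathrm E[f_n\mid\xi_n]$ and $\mathrm E[f_l\mid\xi_l]$, and sum. □

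The next proof combines Lindeberg's and Stein's methods, as in [13]. A *test function* is a function whose partial derivatives of orders one to three are bounded by one.

**Lemma 4.** *Let $B^1,\dots,B^d$ be hollow, with $d\le D$, $\|B^a\|_F\le D$ and $\|B^a\|_{op}\le\eta$. Let $\Lambda$ be block diagonal with blocks $\Lambda_n=\mathrm{Cov}(s_n)$. Put*
$$X_a=\tfrac12(s^TB^as-\mathrm Es^TB^as),\qquad\Omega_{ab}=\tfrac12\mathrm{tr}(\Lambda B^a\Lambda B^b).$$
*For $\gamma\sim\mathcal N(0,I_d)$ and every test function $g$,*
$$|\mathrm Eg(X)-\mathrm Eg(\gamma)|\lesssim\sqrt\eta+\|\Omega-I\|_F.$$

*Proof.* By (7), we may replace $X_a$ by $\frac12\tilde s^TB^a\tilde s$. Now replace the $\tilde s_n$, one at a time, by independent $\mathcal N(0,\Lambda_n)$ vectors.

At step $n$, the vector of quadratic forms is $U+H^Tx_n$, where $x_n$ is the block being replaced. Given $W$, this block is centered and independent of $(U,H)$. By (5),
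$$\|H\|_6\lesssim b_n:=\Big(\sum_a\|B^a_n\|_F^2\Big)^{1/2}.$$
Expand $g$ about $U$. The first order terms have mean zero. By Lemma 1, the means of the second order terms differ by $\lesssim\sqrt\eta\,b_n^2$. The remainders are $\lesssim b_n^3$. Since $b_n\le\sqrt{dM}\,\eta$ and $\sum b_n^2\lesssim1$, the total error is $\lesssim\sqrt\eta$.

We are left with $X'_a=\frac12y^TA_ay$, where $y$ is standard normal and $A_a=\Lambda^{1/2}B^a\Lambda^{1/2}$ has trace zero. Gaussian integration by parts gives
$$\mathrm E[X_a'\,h(X')]=\sum_b\mathrm E[\tau_{ab}\,\partial_bh(X')],\qquad\tau_{ab}=\tfrac12y^TA_aA_by.$$
Here $\mathrm E\tau_{ab}=\Omega_{ab}$ and $\mathrm{Var}(\tau_{ab})\le\|A_aA_b\|_F^2\lesssim\eta^2$. Take $\gamma$ independent of $y$ and differentiate $\mathrm Eg(\sqrt t\,X'+\sqrt{1-t}\,\gamma)$ in $t$. This yields
$$|\mathrm Eg(X')-\mathrm Eg(\gamma)|\le\tfrac12\sum_{a,b}\mathrm E|\tau_{ab}-1_{a=b}|,$$
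which proves the claim. □

We return to Definition 1. Set $\xi_n=\boldsymbol\Sigma_n^{-1/2}\mathbf Y_n$, and let $B(\Delta)$ be the hollow matrix with blocks
$$B_{nl}(\Delta)=R_{nl}\,\boldsymbol\Sigma_n^{-1/2}\Delta_{nl}\boldsymbol\Sigma_l^{-1/2}.$$
Given $T=(T_n)$, we have $\xi\sim\mathcal N(0,I+B(C))$ and $s_n=\boldsymbol\Sigma_n^{1/2}S_n$. Therefore $Z(\Delta)=\frac12s^TB(\Delta)s$. The matrices $\Lambda_n=\mathrm E[s_n\xi_n^T\mid T]=\mathrm{Cov}(s_n\mid T)$ satisfy $\kappa I\preceq\Lambda_n\preceq I$.

Define $\langle\Delta,\Delta'\rangle_T=\frac12\mathrm{tr}\{\Lambda B(\Delta)\Lambda B(\Delta')\}$. Its expectation is $\langle\Delta,\Delta'\rangle$, and
$$\|B(\Delta)\|_F^2\le2\kappa^{-2}\langle\Delta,\Delta\rangle_T. \tag{10}$$
For $C\in\mathcal C$,
$$\|B(C)\|_{op}\le\rho,\qquad\|B_{nl}(C)\|_{op}\le|R_{nl}|. \tag{11}$$
To see this, write $C(t,u)=(\varphi_t,\varphi_u)$ in a Hilbert space and put $v_n=\sum_i(\boldsymbol\Sigma_n^{-1/2}x_n)_i\,\varphi_{T_{ni}}$. Then $x_n^TB_{nl}(C)x_l=R_{nl}(v_n,v_l)$. Also $|v_n|\le|x_n|$, because $C_{nn}\preceq\boldsymbol\Sigma_n$. Both bounds follow.

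Fix $C_1,\dots,C_k\in\mathcal C$ with $k\le D$. Let $\mathcal V$ be the set of their linear combinations with coefficients in $[-D,D]$. If $D^2\rho\le1/4$, then $\xi\mid T\sim\mathcal N(0,I+B(C))$ defines $\mathbb P_C$ for every $C\in\mathcal V$. Let $e_1,\dots,e_d\in\mathcal V$ be orthonormal. Call $T$ *good* if
$$|\langle e_a,C_i\rangle_T-\langle e_a,C_i\rangle|\le\sqrt\rho\quad\text{for all }a,i.$$

**Lemma 5.** *Suppose $\kappa^{-1}\le D$ and $D^2\rho\le1/4$. The probability that $T$ is not good is $\lesssim\rho$. For good $T$ we have $\|B(e_a)\|_F\lesssim1$. Moreover, let $C\in\mathcal V$ and $X_a=Z(e_a)-\langle e_a,C\rangle$. Under $\mathbb P_C(\cdot\mid T)$, for good $T$ and all test functions $g$,*
$$\|\ell_{B(e_a)}-X_a\|_q\lesssim\sqrt\rho,\qquad|\mathrm Eg(X)-\mathrm Eg(\gamma)|\lesssim\sqrt\rho. \tag{12}$$

*Proof.* The terms of $\langle e_a,C_i\rangle_T$ that involve subject $n$ have sum bounded in absolute value by
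$$\|B_n(e_a)\|_F\|B_n(C_i)\|_F\le\sqrt M\rho\,\|B_n(e_a)\|_F.$$
The Efron–Stein inequality and (10) give $\mathrm{Var}\langle e_a,C_i\rangle_T\le2M\kappa^{-2}\rho^2$. Chebyshev's inequality and a union bound prove the first claim.

For good $T$, linearity gives $|\langle e_a,C\rangle_T-\langle e_a,C\rangle|\le D^2\sqrt\rho$ for all $C\in\mathcal V$. Taking $C=e_b$ bounds $\Omega-I$ in Lemma 4, and bounds $\|B(e_a)\|_F$ through (10). By (11) and the Cauchy–Schwarz inequality, the remainder in Lemma 3 is
$$\lesssim\|B(e_a)\|_F\Big(\sum R_{nl}^4\Big)^{1/2}\lesssim\rho.$$
Hence $|\mathrm E_C[X_a\mid T]|\lesssim\sqrt\rho$. Now apply Lemmas 2 and 4 with $\eta=D^2\rho$. □

**Proof of Theorem 1.** We take $A$ large enough that each of the finitely many quantities below that are $\lesssim\sqrt\rho$ is at most $D^{-2}$. Constants in $O(\cdot)$ are absolute.

*a) Reduction to finite dimension.* Put $t=6D^{-2}$. For a finite family $C_1,\dots,C_d$ in $\Theta$, let
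$$\Psi=t^{-d}\{\det(\langle C_i,C_{i'}\rangle)\}^{1/2},$$
with $\Psi=1$ for the empty family.

Among any $D+1$ elements of $\Theta$, one lies within $(D+1)D^{-3}\le t/4$ of the span of the others. This follows by taking a linear relation among their approximants, scaled so that its largest coefficient in absolute value is one. Deleting that element multiplies a positive $\Psi$ by at least four. Thus $\sup\Psi$ is finite, and a family with $\Psi>\frac12\sup\Psi$ has $d\le D$.

Choose such a family, and let $\mathcal U$ be its span. Adding, deleting and exchanging one element show, respectively, that:

- every $C\in\Theta$ is within $2t$ of $\mathcal U$;
- each $C_i$ is at distance at least $t/2$ from the span of the others;
- the projection $\theta(C)$ of any $C\in\Theta$ on $\mathcal U$ has coefficients in $[-2,2]$ in the basis $(C_i)$.

Identify $\mathcal U$ with $\mathbb R^d$ through an orthonormal basis $(e_a)$. Let $\Theta^+$ be the set of points of $\mathcal U$ within $2D$ of $\theta(\Theta)$. The last two properties show that the $e_a$, and all points of $\Theta^+$, have coefficients in $[-D^3,D^3]$. Lemma 5 therefore applies to them, with a power of $D$ in place of $D$.

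The Gaussian Kullback–Leibler formula, Pinsker's inequality and (10) give
$$\|\mathbb P_C-\mathbb P_{\theta(C)}\|_{TV}=O\big(\mathrm E\|B(C-\theta(C))\|_F\big)=O(t/\kappa)=O(1/D).$$
The same replacement costs $O(t)$ in white noise. After it, $(Z^*(e_a))\sim\mathcal N(\theta,I_d)$ is sufficient there. It remains to compare $\mathbb P_\theta$ with $\mathcal N(\theta,I_d)$ for $\theta\in\theta(\Theta)$. This is trivial if $d=0$.

*b) From the study to white noise.* Let $\mathbf Z=(Z(e_a))$ and $\mathbf Z'=\mathbf Z+h\gamma$, where $h=D^{-3}$ and $\gamma$ is an independent standard normal vector. The convolution of an indicator with $\mathcal N(0,h^2I)$ has partial derivatives of orders one to three that are $\lesssim1$. By Lemma 5, the total variation distance from the law of $\mathbf Z'$ to $\mathcal N(\theta,(1+h^2)I)$ is therefore $\lesssim\sqrt\rho$. The latter law is within $O(\sqrt d\,h^2)$ of $\mathcal N(\theta,I)$. Hence
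$$\|\mathcal L_\theta(\mathbf Z')-\mathcal N(\theta,I)\|_{TV}=O(1/D). \tag{13}$$

*c) Uniform expansion of the likelihood.* Fix a good $T$. Write $p_\vartheta=p_{B(\vartheta)}$ and
$$\psi(\vartheta)=\log p_\vartheta+\tfrac12|\mathbf Z-\vartheta|^2,\qquad\vartheta\in\Theta^+.$$
Then $\nabla\psi(\vartheta)$ is the difference controlled in (12). That bound holds under $\mathbb P_\vartheta$, and we transfer it to $\mathbb P_\theta$.

Let $\mathcal B$ be the ball of radius $2D$ about $\theta$. For $\vartheta\in\mathcal B$, let $\mu_i$ be the eigenvalues of $(I+B(\vartheta))^{-1}B(\theta-\vartheta)$. They lie in $[-1/2,1/2]$, and $\sum\mu_i^2\lesssim1$ by Lemma 5. The $\chi^2$ divergence decreases under Markov kernels, so
$$\mathrm E_\vartheta[(p_\theta/p_\vartheta)^2\mid T]\le\prod_i(1-\mu_i^2)^{-1/2}\le e^{q}$$
for some $q\ge2D$ that is a fixed power of $D$. By the Cauchy–Schwarz inequality and (12) with exponent $2q$,
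$$\mathrm E_\theta[|\nabla\psi(\vartheta)|^q\mid T]^{1/q}\le e^{1/2}\,\mathrm E_\vartheta[|\nabla\psi(\vartheta)|^{2q}\mid T]^{1/(2q)}\lesssim\sqrt\rho. \tag{14}$$

We now use the argument behind Morrey's inequality. Let $y$ be uniform on $\mathcal B$, and let $x\in\mathcal B$ and $0<v\le1$. The density of $x+v(y-x)$ is at most $v^{-d}$ times that of $y$. Integration along segments gives
$$|\psi(x)-\mathrm E_y\psi(y)|\le4D\int_0^1v^{-d/q}\,dv\ \big(\mathrm E_y|\nabla\psi(y)|^q\big)^{1/q}.$$
The integral is at most two. By (14) and Fubini's theorem, the expected oscillation of $\psi$ on $\mathcal B$ is $\lesssim\sqrt\rho$. The oscillation therefore exceeds $1/D$ with probability at most $1/D$.

*d) From white noise to the study.* Let $\mathcal A$ be the set of $(T,O,z')$ such that:

- $T$ is good and $|z'-\mathbf Z|\le D^{-2}$;
- the ball of radius $D$ about $z'$ lies in $\Theta^+$;
- $\psi$ oscillates by at most $1/D$ on that ball.

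This set does not depend on $\theta$. Put $\mathcal A_\theta=\mathcal A\cap\{|z'-\theta|\le D\}$. A standard normal vector in $\mathbb R^d$ has length above $D$ with probability at most $1/D$. Together with (13), Lemma 5 and part (c), this shows that $(T,O,\mathbf Z')\in\mathcal A_\theta$ with probability $1-O(1/D)$ under $\theta$. On $\mathcal A_\theta$,
$$\log p_\theta=\psi(z')-\tfrac12|z'-\theta|^2+O(1/D).$$

Let $\phi_h$ be the $\mathcal N(0,h^2I)$ density. The joint law of $(T,O,\mathbf Z')$ is $p_\theta\,\phi_h(z'-\mathbf Z)\,d\mathbb P_0\,dz'$. It is therefore within $O(1/D)$ in total variation of the finite measure
$$\Big[1_{\{|z'-\theta|\le D\}}e^{-|z'-\theta|^2/2}\Big]\ \Big[1_{\mathcal A}\,e^{\psi(z')}\phi_h(z'-\mathbf Z)\,d\mathbb P_0\Big]\,dz'. \tag{15}$$

For each $z'$, normalize the second bracket to a probability measure $\mathcal K(\cdot\mid z')$ on $(T,O)$. Use $\mathbb P_0$ where its mass is zero or infinite; such $z'$ are null for (15). The kernel $\mathcal K$ does not depend on $\theta$.

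The measure (15) is its own $z'$-marginal followed by $\mathcal K$. By (13), that marginal is within $O(1/D)$ of $\mathcal N(\theta,I)$. Hence $\mathcal K$ carries $\mathcal N(\theta,I)$ to within $O(1/D)$ of $\mathbb P_\theta$. □

## Appendix B: Proofs of the Remaining Results

**Proof of Corollary 1.** Take $D=\lfloor\rho^{-1/A}\rfloor\to\infty$. Part (a) follows at once from Theorem 1.

For (b), a process with covariance $P$ has $\beta$ continuous mean square derivatives. Piecewise polynomial interpolation $\Pi$ of degree $\beta-1$, on at most $k=\lfloor\sqrt D\rfloor$ nodes, has root mean square error $O(k^{-\beta})$ uniformly in time. The error at each time is a finite linear combination of values of the process. The same bound therefore holds under every $C\in\mathcal C$.

By the Cauchy–Schwarz inequality, $\|C-(\Pi\otimes\Pi)C\|_\infty=O(k^{-\beta})$. The kernels $(\Pi\otimes\Pi)C$ lie in a space of dimension at most $D$. Since $\|\Delta\|\le\sqrt\nu\,M\sigma^{-2}\|\Delta\|_\infty$, the approximation error is $O(D^{(Am-\beta)/2})=o(D^{-3})$. Theorem 1 applies. □

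**Proof of Theorem 2.** Again take $D=\lfloor\rho^{-1/A}\rfloor$. It tends to infinity and eventually exceeds $M/\kappa$.

a) For every $\Delta\in\Theta-\Theta$,
$$L(\Delta)\le\omega(\|\Delta\|)\le2r+w(\|\Delta\|-2z). \tag{16}$$
If $w=0$, then $L(\Theta)$ is an interval of length $2r$ with midpoint $\hat L$, and the claim holds.

If $w>0$, then (16) forces $\|C_1-C_0\|=2z$. It also shows that $C_1-C_0$ maximizes $L(\Delta)-w\|\Delta\|$ over $\Theta-\Theta$. Put $b(C)=L(C)-w\langle e,C\rangle$. Differentiating as $C_1$, or $C_0$, moves towards $C\in\Theta$ gives
$$b(C_0)\le b(C)\le b(C_1).$$
The endpoints differ by $2r-2wz$. Consequently
$$\big|\hat L-L(C)-w\{Z(e)-\langle e,C\rangle\}\big|=|b(\bar C)-b(C)|\le r-wz.$$
Apply Lemma 5 to the family $C_0,C_1,C$ and the unit vector $e$. It shows that $Z(e)-\langle e,C\rangle$ converges to $\mathcal N(0,1)$ under $\mathbb P_C$, uniformly in $C$. Each one-sided error probability is thus at most $\Phi(-z)+o(1)$.

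b) Take $x'\in(x,1)$ and $C'=C_0+x'(C_1-C_0)$. Then $\|C'-C_0\|\le2x'z$ and $L(C')-L(C_0)=2x'r$. Comparing $\tilde L$ with the midpoint of $L(C_0)$ and $L(C')$ gives a test whose error probabilities sum to at most $2\,\mathrm{err}(\tilde L,xr)$.

In white noise this sum is at least $2\Phi(-x'z)$. By Theorem 1 for $\{C_0,C'\}$, it is at least $2\Phi(-x'z)-o(1)$ in the study. Let $x'\downarrow x$. □

**Proof of Corollary 2.** The eigenvalues of $\mathbf V_n$ lie between $\kappa/(\sigma^2+M\|P\|_\infty)$ and $\sigma^{-2}$. Schedules are independent, so $\|\Delta\|\asymp\sqrt\nu\,\|\Delta\|_{HS}$.

Let $\varphi_i$ be the eigenfunctions of $P$. For $\Delta\in\mathcal C-\mathcal C$ we have $(\varphi_i,\Delta\varphi_i)\le\lambda_i$. Hence
$$\mathrm{tr}\,\Delta\le\sqrt k\,\|\Delta\|_{HS}+\sum_{i>k}\lambda_i,$$
which gives the upper bound.

For the lower bound take $C_0=0$. By scaling, it suffices to find $C_1\in\mathcal C$ with $\|C_1\|_{HS}^2\le1/\nu$ and trace at least a constant times the stated minimum. If $\sum\lambda_i^2\le1/\nu$, take $C_1=P$ and $k=0$.

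Otherwise choose $v>0$ so that $c_i=\min(\lambda_i,v)$ satisfies $\sum c_i^2=1/\nu$. Let $C_1=\sum c_i\,\varphi_i\otimes\varphi_i$ and $k=\lceil1/(\nu v^2)\rceil$. At most $k$ eigenvalues exceed $v$, so $\sum_{i>k}\lambda_i\le\mathrm{tr}\,C_1$. Both $1/(\nu v)$ and $\nu^{-1/2}$ are at most $\mathrm{tr}\,C_1$, so $\sqrt{k/\nu}\le\sqrt2\,\mathrm{tr}\,C_1$. This proves the formula.

If the minimum is $O(\nu^{-1/2})$ as $\nu\to\infty$, the minimizing $k$ is bounded and its tail sum tends to zero. Thus $P$ has finite rank. The other assertions follow by minimizing over $k$. □

**Proof of Proposition 1.** Here constants may depend on the fixed quantities. Denote the working inner product by $\langle\cdot,\cdot\rangle_*$. By (10),
$$|\langle\Delta,\Delta'\rangle_*-\langle\Delta,\Delta'\rangle|=O(\delta\,\|\Delta\|\,\|\Delta'\|).$$
Concavity of $\omega$ shows that the working radius is $(1+o(1))r$. As before, the case of a zero supergradient is immediate. Otherwise the working direction $e$ has $\|e\|\to1$. For $C\in\mathcal C$ we have $\|C\|^2\le M\nu\le MN\rho^2$, and hence $\langle e,C\rangle_*-\langle e,C\rangle\to0$ uniformly. By the proof of Theorem 2(a), it remains to show that $\hat Z(e)-Z(e)\to0$ in probability, uniformly in $C$.

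Condition on $T$ and write $\boldsymbol\Sigma_n^{1/2}\hat S_n=s_n+\mu_n+\delta f_n$, where $\mu_n$ is the conditional mean. Then $|\mu|^2=O(N\delta^2)$, and $f$ is regular for a fixed $D$. With $B=B(e)$,
$$2\{\hat Z(e)-Z(e)\}=\mu^TB\mu+2\mu^TB(s+\delta f)+\delta f^TB(2s+\delta f).$$
We have $\|B\|_{op}=O(\rho)$ and $\|B\|_F=O_P(1)$. The first term is $O(N\rho\delta^2)$. By Lemma 2(a), the second is $O_P(\rho\delta\sqrt N)$. By polarization and Lemmas 2(a) and 3, the third is $O_P\{\delta(1+\sqrt\nu)\}$. All three tend to zero. □

**Details for Example 2.** Here $\mathbf V_1=\boldsymbol\Sigma_1^{-1}$. Write $f_T=f(T_1)$. For any functions $g$ and $h$,
$$\frac2M g_T^Tf_T-\frac1{M^2}g_T^T\boldsymbol\Sigma_1g_T\ \le\ f_T^T\boldsymbol\Sigma_1^{-1}f_T\ \le\ \|h\|_{L^2}^2+\sigma^{-2}\,|(f-P^{1/2}h)_T|^2.$$
Take expectations and then optimize over $g$ and $h$. With $\sigma_1^2=\sigma^2+\|P\|_\infty$, this gives
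$$(P+\sigma_1^2/M)^{-1}\preceq J\preceq(P+\sigma^2/M)^{-1}.$$
By (4) and the Cauchy–Schwarz inequality, every $\Delta\in\mathcal C-\mathcal C$ satisfies
$$\mathrm{tr}\,\Delta\le\|\Delta\|\Big\{\frac2\nu\sum_{i\le k}(\lambda_i+\sigma_1^2/M)^2\Big\}^{1/2}+\sum_{i>k}\lambda_i.$$
Taking $k\asymp(\nu M^2)^{1/(4\beta+1)}$ gives the upper bound.

For the lower bound, consider $\nu^{-1/2}\lambda_1\,\varphi_1\otimes\varphi_1$ and $\lambda_{2k}\sum_{k<i\le2k}\varphi_i\otimes\varphi_i$. Both belong to $\mathcal C$, and both have bounded $\|\cdot\|$-norm by the upper bound on $J$. Their traces have the orders of the two terms in the stated rate. □
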